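# HOW MANY LAYERS DOES IT TAKE TO STEER A PROPAGATING GRAPH?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An initially flat periodic graph over the line moves with a piecewise constant normal speed confined to a fixed interval $[\alpha,\beta]\subset(0,\infty)$. We determine all profiles that can be approached uniformly at a given time. They are characterized by a slope condition and a single comparison with the state of an explicit speed built from the target. With $L$ layers of equal width, every such profile is reached up to an error $O(L^{-2/3})$ in the maximum norm. The exponent is optimal, already for a piecewise quadratic target. We also show that an upwind scheme on a grid aligned with the layers, with one-sided speeds at the interfaces, has error $O(h\log 2L)$ uniformly in the control.

**Key words.** Hamilton–Jacobi equation, reachable set, control constraints, relaxation, error estimates

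**AMS subject classifications.** 49J45, 49L25, 49M25, 93B03

## 1. Introduction

A front that starts from a horizontal line and moves through a vertically striated medium has a height $y$ satisfying

$$y_t=a(x)\sqrt{1+y_x^2},\qquad y(\cdot,0)=0. \tag{1.1}$$

Motivated by etching, Deckelnick, Elliott, and Styles [7] regard the 2-periodic speed $a$ as a control. They take it constant on each of $L$ layers, impose $0<\alpha\le a\le\beta$, and minimize

$$\mathcal J(a)=\frac12\int_{-1}^1|y_a(x,T)-y_T(x)|^2\,dx, \tag{1.2}$$

where $y_a$ solves (1.1). They observe that the bounds on $a$ limit the slope of $y_a$, so that some targets are out of reach. Their approximate controllability result [7, Theorem 3.2] gives an error of the order of the layer width in the $(H^1)'$-norm. To obtain it they give up the lower bound and allow the speeds to become arbitrarily small.

We ask what happens when both bounds are kept and only the number of layers grows. Which shapes can then be produced, and how many layers are needed for a given accuracy? The main difficulty is that a fast layer emits a wave of full strength however thin it is. The state is therefore not continuous with respect to $L^1$-convergence of the speed, and a limit of layered media need not be described by a speed function.

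The first question is answered by Theorem 3.1. From a Lipschitz target $g$ we construct an explicit speed $a_g$. The target is a uniform limit of final states if and only if it satisfies a height and slope condition and the final state for $a_g$ stays below $g$. The last condition is nonlocal. For example, there is a flat roof ending in a cliff that can be produced exactly, but that cannot even be approached once the roof is tilted slightly.

The second question is answered by Theorems 4.2 and 4.3. For layers of equal width, the worst maximum-norm error over all approachable targets is of exact order $L^{-2/3}$. The exponent comes from a balance. Accuracy $\varepsilon$ on a curved part of the target may require $\varepsilon^{-1/2}$ fast layers further uphill, and each of these disturbs the profile by an amount of order $1/L$.

Finally, Theorem 5.1 bounds the error of the scheme of [7] by $Ch\log 2L$, provided the grid is aligned with the layers and one-sided speeds are used at the interfaces. For targets of bounded variation, the discrete control problems therefore converge to the many-layer limit even with one grid cell per layer.

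Reachable sets of Hamilton–Jacobi equations have been characterized when the control is the initial datum [5, 8, 9]. There one solves backward and then forward and compares with the target. Our test is similar in spirit, but no backward semigroup is available for a coefficient. We know of no earlier characterization or sharp rate for the present constrained problem. An error bound for (1.1) with a fixed discontinuous speed is given in [6]. Rates up to $1/2$ are proved for junctions in [11] and for conservation laws with finitely many flux discontinuities in [1]. Those two papers allow general initial data, whereas we use the flat initial graph throughout.

Section 2 provides a formula for the state and describes limits of layered media. The approachable targets are characterized in section 3, and section 4 determines the rate in $L$. Section 5 treats the discretization.

## 2. Formulation and relaxation

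**2.1. Mathematical setting.** Fix $0<\alpha<\beta$ and let $I=[-1,1]$. Speeds and targets are 2-periodic. Since $y_a(\cdot,T)=y_{Ta}(\cdot,1)$, we take $T=1$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\alpha$ and $\beta$.

Let $K$ be the set of step functions with values in $[\alpha,\beta]$. Let $K_L\subset K$ consist of those that are constant on each cell of the uniform partition of $I$ of width $H=2/L$. For $a\in K$, problem (1.1) has a unique periodic Lipschitz viscosity solution $y_a$ [7, Theorem 2.4]. Here subsolutions are tested with the upper envelope $a^*$ and supersolutions with the lower envelope $a_*$. We study the sets

$$\mathcal R_L=\{y_a(\cdot,1):a\in K_L\},\qquad \mathcal R=\overline{\{y_a(\cdot,1):a\in K\}},$$

where closure and distances refer to the maximum norm. Put

$$p(E,a)=\sqrt{(E^2/a^2-1)^+},\qquad M=p(\beta,\alpha).$$

On $[\alpha,\beta]^2$ the function $p$ takes values in $[0,M]$ and is Hölder continuous with exponent $1/2$. It is nonincreasing in $a$, nondecreasing in $E$, and concave in $E$ for $E\ge a$.

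**2.2. Representation of the state.** The following formula is a one-dimensional instance of the metric description of convex Hamilton–Jacobi equations; compare [10].

**LEMMA 2.1.** *Let $a\in K$ take the values $v_1<\dots<v_\mu$, and set $d_k(x)=\min\{|\int_z^xp(v_k,a)|:a^*(z)\ge v_k\}$. Then*

$$y_a(x,t)=\max\Big\{Et-\Big|\int_z^xp(E,a(s))\,ds\Big|:\ z\in\mathbb R,\ \alpha\le E\le a^*(z)\Big\}. \tag{2.1}$$

*For $t>0$ the largest maximizing $E$ is one of the $v_k$, so that $y_a(x,t)=\max_k\,(v_kt-d_k(x))$.*

*Proof.* Call the right-hand side $u$. We may move $z$ towards $x$ until $a<E$ between them. Then $|z-x|\le2$, so the maximum is attained. For $t>0$ no $E<v_1$ is a maximizer. If $v_{k-1}<E<v_k$, then $a^*(z)\ge v_k$ and $a\le v_{k-1}$ between $z$ and $x$. The expression in (2.1) is then convex in $E$ on $[v_{k-1},v_k]$, so if $E$ is a maximizer, so is $v_k$. Hence $u=\max_ku_k$ with $u_k=v_kt-d_k$, and $u(\cdot,0)=0$.

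Let $\zeta$ be smooth, let $u-\zeta$ have a local maximum at $(x,t)$ with $t>0$, and let $u=u_k$ there. Then $\zeta_t\le v_k$. If $v_k>a^*(x)$, then $u_k$ grows at a rate at least $p(v_k,a^*(x))$ towards a point $z$ realizing $d_k(x)$. Hence $|\zeta_x|\ge p(v_k,a^*(x))$. In all cases $\zeta_t\le a^*(x)\sqrt{1+\zeta_x^2}$, so $u$ is a subsolution.

At almost every point with $t>0$, $u$ and its gradient agree with those of some $u_k$. There $v_kt\ge u\ge a(x)t$ and $|u_x|\le p(v_k,a(x))$, whence $u_t\ge a\sqrt{1+u_x^2}$. By Jensen's inequality, the mollification of $u$ at scale $r$ satisfies this inequality with $a$ replaced by its infimum over $(x-r,x+r)$. Letting $r\to0$ shows that $u$ is a supersolution. Uniqueness gives $u=y_a$. $\square$

For a measurable speed $a$ with values in $[\alpha,\beta]$ we *define* $y_a$ by (2.1), with $a^*(z)=\lim_{r\to0}\operatorname{ess\,sup}_{(z-r,z+r)}a$. Clearly $a\le b$ implies $y_a\le y_b$. We call

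$$w^a_{z,E}(x)=E-\Big|\int_z^xp(E,a)\Big|$$

the *wave* with source $z$ and energy $E$.

**2.3. Relaxed media.** As in one-dimensional homogenization [12], two features of a fine medium survive in the limit: the local maximum and the local distribution of the speed.

A *relaxed medium* is a periodic pair $(m,\nu)$. Here $m:\mathbb R\to[\alpha,\beta]$ is upper semicontinuous, and $(\nu_s)$ is a measurable family of probability measures with $\operatorname{supp}\nu_s\subset[\alpha,m(s)]$ for a.e. $s$. Its *profile* is

$$g(x)=\max\Big\{E-\Big|\int_z^xP(E,s)\,ds\Big|:\alpha\le E\le m(z)\Big\},\qquad P(E,s)=\int p(E,a)\,d\nu_s(a). \tag{2.2}$$

The profile is $M$-Lipschitz and takes values in $[\alpha,\beta]$. A speed $a$ corresponds to the pair $(a^*,\delta_a)$.

**LEMMA 2.2.** *Every $g\in\mathcal R$ is the profile of a relaxed medium. Conversely, the profile of a relaxed medium with $\nu_s=\delta_{A(s)}$ belongs to $\mathcal R$.*

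*Proof.* Let $a_n\in K$ and $y_{a_n}(\cdot,1)\to g$. Along a subsequence, the closed periodic sets $\{(z,E):\alpha\le E\le a_n^*(z)\}$ converge in the Hausdorff metric. The limit has the form $\{\alpha\le E\le m(z)\}$ with $m$ upper semicontinuous. We may also assume that $a_n$ generates a Young measure $\nu$, which is then supported in the limit set. By equicontinuity, $\int_z^xp(E,a_n)\to\int_z^xP(E,\cdot)$ locally uniformly in $(z,x,E)$. Thus (2.1) converges to (2.2).

For the converse, divide $I$ into $n$ equal cells. On each cell let $a_n$ be the mean of $A$, except on a subinterval of length $n^{-2}$, where $a_n$ is the maximum of $m$ over the closed cell. Then $a_n\to A$ in $L^1(I)$. Moreover, a pair $(z,E)$ allowed for one of the two media becomes allowed for the other after moving $z$ by at most $2/n$. Hence $y_{a_n}(\cdot,1)$ converges uniformly to the profile. $\square$

Given a relaxed medium, let $\mathcal E(x)$ be the largest maximizing energy in (2.2). Let $Z(x)$ be a corresponding source nearest to $x$, chosen so that $Z(x+2)=Z(x)+2$. We have

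$$m\le g\le\mathcal E,\qquad \mathcal E(x)\le m(Z(x))\le g(Z(x)). \tag{2.3}$$

If $Z(x)=x$, then $m(x)=g(x)=\mathcal E(x)$. Otherwise $m<\mathcal E(x)$ on the segment from $Z(x)$ to $x$, with $Z(x)$ excluded. In particular $|Z(x)-x|\le2$.

**LEMMA 2.3.** (a) *If $Z(x)<x$, then $g$ is strictly decreasing on $[Z(x),x]$. On $(Z(x),x]$ the function $\mathcal E$ is nonincreasing and $Z\le Z(x)$. The mirror statement holds if $Z(x)>x$.*

(b) *For a.e. $x$ we have $|g'(x)|\le P(\mathcal E(x),x)$, and $g'(x)=\operatorname{sgn}(Z(x)-x)\,P(\mathcal E(x),x)$ if $Z(x)\ne x$. Consequently*

$$\alpha\le\frac{\mathcal E}{\sqrt{1+g'^2}}\le m\quad\text{a.e.} \tag{2.4}$$

*Proof.* (a) Let $Z(x)<s<x$. Use the optimal pair for $x$ as a competitor at $s$, and the optimal pair for $s$ as a competitor at $x$. This gives

$$0<\int_s^xP(\mathcal E(x),\cdot)\le g(s)-g(x)\le\int_s^xP(\mathcal E(s),\cdot).$$

Since $m<\mathcal E(x)$ on $[s,x]$, any smaller energy gives a strictly smaller integral. Thus $\mathcal E(s)\ge\mathcal E(x)$, and so $Z(s)\notin(Z(x),x]$. If $Z(s)>x$, the optimal pair for $s$ would give $g(x)\ge g(s)$, which is false. Hence $Z(s)\le Z(x)$. Repeating the argument with $s$ in place of $x$ proves the monotonicity statements.

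(b) By equicontinuity in $E$, almost every $x$ is a point of differentiability of $g$ and a Lebesgue point of all the functions $P(E,\cdot)$. The optimal wave touches $g$ from below at $x$, which gives the assertions about $g'$. The lower bound in (2.4) follows from $P(E,\cdot)\le p(E,\alpha)$. The upper bound follows from $P(E,\cdot)\ge p(E,m)$ if $Z(x)\neq x$, and from $\mathcal E(x)=m(x)$ otherwise. $\square$

## 3. Approximate controllability with fixed bounds on the speed

Let $g$ be periodic and Lipschitz, and write $\sigma=\sqrt{1+g'^2}$. A *flank* of $g$ is a maximal nondegenerate closed interval on which $g$ is strictly monotone. Its higher end is the *top* and its lower end is the *foot*. Flanks have disjoint interiors, so there are at most countably many. There may be none.

For $x$ in the interior of a flank, let $\hat g(x)$ be the value of $g$ at the top, and put

$$e_g(x)=\max\Big\{g(x),\ \alpha\operatorname*{ess\,sup}_{s\text{ between }x\text{ and the foot}}\sigma(s)\Big\}.$$

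For all other $x$, put $\hat g(x)=e_g(x)=g(x)$. Finally define

$$a_g=\frac{e_g}{\sqrt{1+g'^2}}.$$

**THEOREM 3.1.** *A periodic function $g$ belongs to $\mathcal R$ if and only if it is Lipschitz and satisfies*

$$g\le\beta,\qquad \alpha\sqrt{1+g'^2}\le\hat g\quad\text{a.e.}, \tag{3.1}$$

$$y_{a_g}(\cdot,1)\le g. \tag{3.2}$$

Condition (3.1) implies $e_g\le\hat g$ and $\alpha\le a_g\le\beta$ a.e., so the left-hand side of (3.2) is defined by (2.1).

*Proof. Necessity.* By Lemma 2.2, $g$ is the profile of a relaxed medium. In particular $g$ is Lipschitz and $g\le\beta$.

If $\mathcal E(x)>g(x)$, then by Lemma 2.3 the points $x$ and $Z(x)$ lie in a common flank, with $Z(x)$ above $x$. By (2.3), $\mathcal E\le\hat g$ except possibly at endpoints of flanks. Together with (2.4) this proves (3.1).

Next, in the interior of a flank $\mathcal E$ is nonincreasing from top to foot. Indeed, let $s$ lie above $x$. If $s$ is strictly between $Z(x)$ and $x$, use Lemma 2.3. Otherwise $\mathcal E(s)\ge g(s)\ge g(Z(x))\ge\mathcal E(x)$. Since $\mathcal E\ge g$ everywhere and $\mathcal E\ge\alpha\sigma$ a.e., we obtain $e_g\le\mathcal E$. Therefore

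$$a_g\le B:=\mathcal E/\sigma\le m\quad\text{a.e.}$$

As $B^*\le m$, condition (3.2) follows once we show that $w^B_{z,e}(x)\le g(x)$ whenever $\alpha\le e\le m(z)$.

By symmetry let $z\le x$. Replacing $z$ by the last point of $[z,x]$ at which $m\ge e$ can only increase $w^B_{z,e}(x)$. If now $z=x$, the claim follows from $m\le g$. So assume that $z<x$ and $m<e$ on $(z,x]$, and put $\phi=w^B_{z,e}-g$.

Let $x_1$ be the supremum of the points $s\in(z,x]$ with $\mathcal E(s)\ge e$ and $Z(s)<s$. If there are none, let $x_1=z$. Such points satisfy $Z(s)\le z$, so by Lemma 2.3 every $s\in(z,x_1)$ is one of them.

For $a\le e\le E$ we have $p(e,a)=\Phi(p(E,a))$, where

$$\Phi(q)=\sqrt{(e/E)^2(1+q^2)-1}$$

is concave for $q\ge p(E,e)$. Take $E=\mathcal E(s)$. Since $\nu_s$ is supported in $[\alpha,e]$, Jensen's inequality and Lemma 2.3(b) give

$$P(e,s)\le\Phi\big(P(\mathcal E(s),s)\big)=\Phi(|g'(s)|)=p(e,B(s))\quad\text{for a.e. }s\in(z,x_1).$$

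Hence $\phi(x_1)\le e-\int_z^{x_1}P(e,\cdot)-g(x_1)\le0$ by (2.2).

For a.e. $s\in(x_1,x)$ there are two possibilities. If $\mathcal E(s)<e$, then $p(e,B)\ge p(\mathcal E,B)=|g'|$ at $s$. If $\mathcal E(s)\ge e>m(s)$, then $Z(s)>s$, so $g'(s)\ge0$. In both cases $\phi'=-p(e,B)-g'\le0$. Thus $\phi(x)\le0$, as required.

*Sufficiency.* Assume (3.1) and (3.2), so that in particular $g\ge\alpha$. Write $A=a_g$ and $w_{z,e}=w^A_{z,e}$, with $e\in[\alpha,\beta]$. We shall add point sources to $A$ until the profile equals $g$. Since $|g'|=p(e_g,A)$, the function $\phi=w_{z,e}-g$ satisfies, a.e. to the right of $z$,

$$\phi'\le0\ \text{ where }g'\ge0\text{ or }e_g\le e,\qquad \phi'\ge0\ \text{ where }g'\le0\text{ and }e_g\ge e. \tag{3.3}$$

*Step 1. If $w_{z,e_1}(x)\le g(x)$, then $w_{z,e}(x)\le g(x)$ for all $e\le e_1$.*

This is clear for $x=z$. Otherwise let $e_0$ be the essential supremum of $A$ between $z$ and $x$. If $e\le e_0$, that segment contains a point $z'$ with $A^*(z')\ge e$. Then $w_{z,e}(x)\le w_{z',e}(x)\le g(x)$ by (3.2). For the remaining energies, use the convexity of $e\mapsto w_{z,e}(x)$ on $[e_0,e_1]$.

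In particular, let $[x_-,x_+]$ be a decreasing flank. In its interior $e_g\le g(x_-)$, so (3.3) gives $w_{x_-,g(x_-)}\le g$ on the flank. Hence

$$w_{x_-,e}\le g\ \text{ on }[x_-,x_+]\quad\text{for all }e\le g(x_-). \tag{3.4}$$

*Step 2. Let $e\le g(z)$. If $z$ is interior to a decreasing flank, assume also that $w_{z,e}\le g$ between $z$ and its foot. Then $w_{z,e}\le g$ on $[z,\infty)$.*

Since $\phi(z)\le0$, it suffices to show that $\phi'(s)\le0$ for a.e. $s>z$ with $\phi(s)>0$. At such a point $g(s)<e$. If $s$ lies in no flank, then $e_g(s)<e$. If it lies in an increasing flank, then $g'(s)\ge0$.

Suppose that $s$ is interior to a decreasing flank $[x_-,x_+]$. The hypothesis forces $x_-\ge z$, and so $w_{x_-,e}(s)\ge w_{z,e}(s)>g(s)$. By (3.4), $e>g(x_-)\ge e_g(s)$. In all three cases (3.3) gives $\phi'(s)\le0$.

*Step 3. For every $x$ there is a wave that lies below $g$ on $\mathbb R$ and touches $g$ at $x$.*

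Put $e=e_g(x)$. If $x$ is not interior to a flank, then $e=g(x)$, and $w_{x,e}$ works by Step 2 and its mirror image.

Otherwise we may assume that $x$ is interior to a decreasing flank $[x_-,x_+]$. By (3.4),

$$w_{x_-,e}(x)\le g(x)\le e=w_{x,e}(x).$$

So $w_{z,e}(x)=g(x)$ for some $z\in[x_-,x]$. The function $e_g$ is nonincreasing on $(x_-,x_+)$. By (3.3), $\phi$ is nondecreasing on $[z,x]$ and nonincreasing on $[x,x_+]$. Thus $\phi\le0$ on $[z,x_+]$, and in particular $e\le g(z)$. Step 2 now applies. So does its mirror image, because $z$ is not interior to an increasing flank.

*Step 4.* The set $\{(z,e):w_{z,e}\le g\text{ on }\mathbb R\}$ is closed and periodic. By Step 1 and (3.2), it equals $\{\alpha\le e\le m(z)\}$ for an upper semicontinuous $m\ge A^*$. By Step 3, the relaxed medium $(m,\delta_A)$ has profile $g$. Lemma 2.2 gives $g\in\mathcal R$. $\square$

**COROLLARY 3.2.** *A periodic Lipschitz function with $\alpha\sqrt{1+g'^2}\le g\le\beta$ a.e. belongs to $\mathcal R$.*

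*Proof.* Here (3.1) holds, $e_g=g$, and $a_g^*\le g$. For $e\le a_g^*(z)$, (3.3) shows that $(w^{a_g}_{z,e}-g)^+$ cannot increase away from $z$, where it vanishes. This is (3.2). $\square$

The corollary covers the two Lipschitz targets used in [7, section 4.5], where $\alpha=0.1$ and $\beta=4$. In general, however, (3.2) does not follow from (3.1).

*Example 3.3.* Let $g$ be even with $g(0)=\beta$. On $[0,1]$ let it descend with slope $q\in[0,M)$ over a length $\ell_1>0$, then with slope $M$ over a length $\ell_2>0$, and then stay at a constant level $g_0>\alpha$. Condition (3.1) holds. On the three pieces $a_g$ equals $\gamma=\beta/\sqrt{1+q^2}$, $\alpha$, and $g_0$. By Lemma 2.1, condition (3.2) reduces to

$$\gamma-\ell_2\,p(\gamma,\alpha)\le\beta-q\ell_1-M\ell_2.$$

For $q=0$ this is an equality, and $g=y_{a_g}(\cdot,1)$. As $q$ increases from zero, the left side changes by $O(q^2)$ while the right side drops by $q\ell_1$. Hence $g\notin\mathcal R$ for all small $q>0$.

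## 4. The number of layers

**4.1. An upper bound.** We first reproduce the integrals in (2.1) and ignore the sources. The proof uses the rounding method of Beck and Fiala [3], applied to dyadic rectangles as in [2].

**LEMMA 4.1.** *Let $a\in K$ and $L\ge2$. There is $b\in K_L$ which on each cell does not exceed the largest value of $a$ on that cell, and which satisfies*

$$\Big|\int_z^x\big(p(E,a)-p(E,b)\big)\Big|\le\eta:=CH\log^4L\qquad\text{for }|x-z|\le4,\ E\in[\alpha,\beta].$$

*Proof.* Round $a$ down to the levels $\rho_r=\alpha+r(\beta-\alpha)/L^2$, $0\le r\le L^2$. This changes $p$ by at most $CH$. Let $\theta_{ir}$ be the fraction of cell $i$ on which the rounded speed is $\rho_r$. Each row of $\theta$ sums to one. Consider the products of dyadic intervals of indices $i$ and $r$. Each pair $(i,r)$ lies in at most $\Lambda\le C\log^2L$ of these rectangles.

Call an entry *free* if it lies in $(0,1)$, and suppose that there are $n>0$ free entries. A row with a free entry has at least two, so there are at most $n/2$ such rows. Fewer than $n/2$ rectangles contain more than $2\Lambda$ free entries. Hence some nonzero perturbation of the free entries preserves the sums over all these rows and rectangles. Follow it until an entry reaches $0$ or $1$, and repeat.

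The process ends with an array of zeros and ones. It has a single one in each row, in a position where $\theta$ was positive. Let $b$ take the corresponding levels.

The sum over a dyadic rectangle changes only after the rectangle has at most $2\Lambda$ free entries. It therefore changes by at most $2\Lambda$ in total. Any rectangle of indices is a disjoint union of at most $C\log^2L$ dyadic ones, so its sum changes by at most $C\log^4L$. Since $r\mapsto p(E,\rho_r)$ is monotone and bounded by $M$, summation by parts proves the estimate for intervals made of whole cells. Two incomplete cells add at most $2MH$. $\square$

It remains to restore enough sources without lowering the integrals too much.

**THEOREM 4.2.** *For every $g\in\mathcal R$ and $L\ge1$,*

$$\operatorname{dist}(g,\mathcal R_L)\le CL^{-2/3}.$$

*Proof.* We may assume that $L\ge2$ and, by density, that $g=y_a(\cdot,1)$ with $a\in K$. Let $\mathcal E$ and $Z$ refer to $a$. Set $\varepsilon=2MH^{2/3}$, so that $\varepsilon\ge2MH$.

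*Step 1. Selection of waves.* For $\xi\in\mathbb R$ let $w_\xi=w^a_{Z(\xi),\mathcal E(\xi)}$. Let $U_\xi$ be the component of $\{g-w_\xi<\varepsilon\}$ containing $\xi$.

If some $U_\xi$ has length at least 2, we select only that wave and its periodic translates, and call this the exceptional case. Otherwise we choose a minimal subcover of $\mathbb R/2\mathbb Z$ by the arcs $U_\xi$ and lift it to $\mathbb R$. Denote the selected points, intervals, waves, sources, and energies by $\xi_k,U_k,w_k,z_k,E_k$. Outside the exceptional case, no point lies in three of the $U_k$, and $g-w_k=\varepsilon$ at both ends of $U_k$.

*Step 2. Few selected waves cross a given point.* We claim that, for every $x$, each of the sets

$$\{k:z_k<x\le\xi_k\},\qquad\{k:\xi_k\le x<z_k\}$$

has at most $n_0=2+2H^{-1/3}$ elements. This is clear in the exceptional case.

In the other case it suffices, by symmetry, to treat the first set. Since no point lies in three intervals, we can choose at least half of its indices so that their intervals are pairwise disjoint. Relabel these indices so that $\xi_1<\dots<\xi_r$.

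Apply Lemma 2.3 at $\xi_r$. On $[\xi_1,\xi_r]$, which has length at most 2, the function $\mathcal E$ is nonincreasing, $a<E_r$, and $g'=-p(\mathcal E,a)$ a.e. Put $q_k=\alpha^{-1}\sqrt{E_k^2-E_r^2}\in[0,M]$. For $k<r$, the right end of $U_k$ lies in $[\xi_k,\xi_{k+1}]$, and so

$$\varepsilon\le\int_{\xi_k}^{\xi_{k+1}}\big(p(E_k,a)-p(E_{k+1},a)\big)\le(\xi_{k+1}-\xi_k)(q_k-q_{k+1}).$$

The second inequality holds because $\sqrt{E_k^2-a^2}-\sqrt{E_{k+1}^2-a^2}$ is nondecreasing in $a$ for $a\le E_r$. Take square roots and sum. The Cauchy–Schwarz inequality gives $(r-1)\sqrt\varepsilon\le\sqrt{2M}$, that is, $r\le1+H^{-1/3}$. The claim follows.

*Step 3. The control.* Take $b$ from Lemma 4.1. On each half-open cell, let $\tilde b$ be the maximum of $b$ and of those $E_k$ whose source $z_k$ lies in the cell. Then $\tilde b\in K_L$, $\tilde b\ge b$, and $\tilde b^*(z_k)\ge E_k$.

For each $x$ there is $k$ with $|x-z_k|\le4$ and $w_k(x)\ge g(x)-\varepsilon$. Therefore

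$$y_{\tilde b}(x,1)\ge w^b_{z_k,E_k}(x)\ge g(x)-\varepsilon-\eta. \tag{4.1}$$

*Step 4. The added sources cause little overshoot.* Fix $x$, and take a maximizing pair in (2.1) for $\tilde b$, with energy $E$. Within distance $H$ of its source there is a point where $a^*\ge E$. Move the source to that point, and then towards $x$ as far as the condition $a^*\ge E$ permits. We obtain a point $z$ with

$$a^*(z)\ge E,\qquad y_{\tilde b}(x,1)\le w^{\tilde b}_{z,E}(x)+MH.$$

By symmetry let $z\le x$. Then $a^*<E$ on $(z,x]$, $x-z\le2$, and $w:=w^a_{z,E}\le g$.

Let $n$ be the number of indices with $z_k\in(z,x)$. The speeds $b$ and $\tilde b$ differ on at most $n+2$ cells meeting $(z,x)$. Hence

$$y_{\tilde b}(x,1)\le w(x)+\eta+(n+3)MH. \tag{4.2}$$

In the exceptional case $n\le1$, and the proof is complete. Otherwise let $\mathcal K$ be the set of indices for which both $z_k$ and $\xi_k$ lie in $(z,x)$. Step 2 gives $n\le|\mathcal K|+2n_0$. We claim that

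$$g(x)-w(x)\ge(|\mathcal K|-2)\,\varepsilon/2. \tag{4.3}$$

We may assume that $\mathcal K\neq\emptyset$. Note that $E_k\le a^*(z_k)<E$ for $k\in\mathcal K$. Let $\xi_j$ be the leftmost of the points $\xi_k$, $k\in\mathcal K$, and consider a.e. $s\in(\xi_j,x)$.

If $\mathcal E(s)<E$, then $g'(s)\ge-p(E,a(s))=w'(s)$. If $\mathcal E(s)\ge E$, then $Z(s)\notin(z,x]$. Moreover $Z(s)\le z$ is impossible, since Lemma 2.3 would give $E_j\ge E$. So $Z(s)>x$ and $g'(s)\ge0\ge w'(s)$.

Thus $g-w$ is nonnegative and nondecreasing on $[\xi_j,x]$. For $k\in\mathcal K$, the function $w_k-w$ is nondecreasing on $[z,\infty)$, because $E_k<E$. Hence $g-w$ increases by at least $\varepsilon$ between $\xi_k$ and the right end of $U_k$. At most two of these intervals extend beyond $x$, and no point lies in the interior of three. This proves (4.3).

Since $MH\le\varepsilon/2$, the terms containing $|\mathcal K|$ in (4.2) and (4.3) combine to a nonpositive quantity. We are left with

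$$y_{\tilde b}(x,1)\le g(x)+\varepsilon+\eta+(2n_0+3)MH\le g(x)+CH^{2/3}.$$

Together with (4.1), this proves the theorem. $\square$

**4.2. Optimality of the exponent.** The target below consists of a cliff, a sloping terrace, a convex arc, and a floor. The cliff leaves room for only a few fast layers. The terrace emits a wave which would overshoot the floor unless the speed along the arc is close to $\alpha$. The curvature of the arc must then come from many different energies.

**THEOREM 4.3.** *There are a piecewise quadratic $g\in\mathcal R$ and a constant $c>0$ such that*

$$\operatorname{dist}(g,\mathcal R_L)\ge cL^{-2/3}\qquad\text{for all }L\ge1.$$

*Proof.* Fix $\gamma\in(\alpha,\beta)$ with $\beta-\gamma<M/2$. For small $\ell>0$ put $s_1=s_0+\ell$ and $s_2=s_0+2\ell$. Let $g$ be even, with $g(0)=\beta$ and

$$g'(x)=\begin{cases}-M,&0<x<s_0,\\-p(\beta,\gamma),&s_0<x<s_1,\\-M+x-s_1,&s_1<x<s_2,\\0,&s_2<x<1.\end{cases}$$

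The number $s_0$ is determined by the condition

$$g(s_2)=\gamma-\ell\,p(\gamma,\alpha). \tag{4.4}$$

As $\ell\to0$, we have $s_0\to(\beta-\gamma)/M$, both $g(s_0)$ and $g(s_2)$ tend to $\gamma$, and $e_1:=\alpha\sqrt{1+(M-\ell)^2}\to\beta$. We can therefore fix $\ell<M$ and a number $e_0$ such that

$$0<s_0<s_2<1,\qquad g(s_2)>\alpha,\qquad\max\{\gamma,g(s_0)\}<e_0<e_1.$$

Condition (3.1) holds, and $a_g$ equals $\alpha,\gamma,\alpha,g(s_2)$ on the four pieces. In (3.2) only the energy $\gamma$ needs checking, since the other values of $a_g$ do not exceed $\min g$. On $(s_1,s_2)$ we have $|g'|>p(\gamma,\alpha)$. By (4.4), the wave with source $s_1$ and energy $\gamma$ therefore lies below $g$ on $[s_1,1]$. In particular $\gamma\le g$ on $[-s_1,s_1]$. By symmetry (3.2) holds, and $g\in\mathcal R$.

Now let $b\in K_L$ and $u=y_b(\cdot,1)$, and suppose that $\|u-g\|_\infty\le\varepsilon=\delta^2$ with $\delta>0$. It suffices to prove $\varepsilon\ge cH^{2/3}$ when $\delta$ is below a fixed small constant. From now on $\mathcal E$ and $Z$ refer to $b$.

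*Step 1. There are few fast cells.* Let $n$ be the number of cells in $I$ on which $b\ge e_0$. Since $b^*\le u\le g+\varepsilon$, these cells lie in $(-s_0,s_0)$. From $|u'|\le p(\beta,b)$ we get

$$2Ms_0-4\varepsilon\le\int_{-s_0}^{s_0}p(\beta,b)\le2Ms_0-nH\big(M-p(\beta,e_0)\big).$$

Hence

$$nH\le C\varepsilon. \tag{4.5}$$

*Step 2. The fast cells supply all energies on the terrace and the arc.* On any interval of length $\delta$, the means of $u'$ and $g'$ differ by at most $2\delta$. Below we choose only points that are interior to a cell and at which Lemma 2.3(b) holds.

There is $x_2\in(s_2-\delta,s_2)$ with $u'(x_2)\le-(M-\ell)+2\delta<0$. By (2.4), $\mathcal E(x_2)\ge e_1-C\delta\ge e_0$. Since $b^*<e_0$ on $[s_0,1]$ and $u'(x_2)<0$, we have $Z(x_2)<s_0$.

By Lemmas 2.1 and 2.3, on $[s_0,x_2]$ the function $\mathcal E$ is nonincreasing, is at least $e_0$, and takes at most $n$ values. Moreover $u'=-p(\mathcal E,b)$ a.e. there. At some point of $(s_1,s_1+\delta)$ we have $u'\le-M+3\delta$. By (2.4) and monotonicity, $\mathcal E\ge\beta-C\delta$ on $[s_0,s_1]$.

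*Step 3. The speed along the arc is nearly minimal.* At some $z\in(s_1-\delta,s_1)$ we have

$$p(\mathcal E(z),b(z))=|u'(z)|\le p(\beta,\gamma)+2\delta.$$

By Step 2, $b(z)\ge\gamma':=\gamma-C\delta\ge(\alpha+\gamma)/2$. Evaluating the wave $w^b_{z,\gamma'}$ at $s_2$ and using (4.4) gives

$$\gamma'-M\delta-\int_{s_1}^{s_2}p(\gamma',b)\le u(s_2)\le\gamma-\ell\,p(\gamma',\alpha)+\varepsilon.$$

Since $p(\gamma',\alpha)-p(\gamma',b)\ge c\,(b-\alpha)$, it follows that

$$\int_{s_1}^{s_2}(b-\alpha)\le C\delta. \tag{4.6}$$

*Step 4. Many energies are needed.* Split $[s_1,x_2]$ into at most $n$ intervals $Q_i$ on which $\mathcal E$ equals a constant $E_i\ge e_0$. On $Q_i$,

$$|u'+p(E_i,\alpha)|=p(E_i,\alpha)-p(E_i,b)\le C(b-\alpha).$$

So $g$ differs from an affine function on $Q_i$ by at most $\varepsilon+C\int_{Q_i}(b-\alpha)$. Since $g''=1$ there, this quantity is at least $|Q_i|^2/16$. Summing and using (4.6), we find

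$$\frac{\ell^2}{4n}\le\sum_i|Q_i|^2\le C(n\delta^2+\delta).$$

Thus $(n\delta)^2+n\delta\ge c$, and so $n\ge c/\delta$. By (4.5), $\delta^3\ge cH$, which is the assertion. $\square$

## 5. Numerical approximation

**5.1. An error bound that is uniform in the control.** Let $J$ be a multiple of $L$, and put $h=2/J$ and $x_j=jh-1$. Let $\tau=1/N\le h/(2\beta)$ and $t_n=n\tau$. For $a\in K_L$, let $a_j$ be the value of $a$ on $(x_{j-1},x_j)$. With $f(q)=\sqrt{1+(q^+)^2}-1$, the scheme of [7] reads

$$Y^0_j=0,\qquad Y^{n+1}_j=Y_j^n+\tau a_jF(Y^n)_j, \tag{5.1}$$

where

$$F(V)_j=1+f\Big(\frac{V_{j+1}-V_j}h\Big)+f\Big(\frac{V_{j-1}-V_j}h\Big).$$

Under the restriction on $\tau$, the map $Y^n\mapsto Y^{n+1}$ is order preserving [7, Lemma 4.1]. At an interface, [7] uses the mean of the two adjacent speeds. We use a one-sided value, and the estimate below is claimed for this choice only.

The upper barrier in the proof is a logarithm of a sum of exponentials, modeled on the Cole–Hopf formula. A related logarithmic loss occurs for vanishing viscosity with smooth Hamiltonians; see [4] and the references there.

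**THEOREM 5.1.** *If $a\in K_L$ takes $\mu$ distinct values, then the solution of (5.1) satisfies*

$$-Mh\le Y_j^n-y_a(x_j,t_n)\le Mh+M(1+M^2)\,h\log\mu.$$

*Proof.* Let $v_k$ and $d_k$ be as in Lemma 2.1. Define

$$D^k_j=\min_{l:\,a_l\ge v_k}\ h\sum_{i=\min(j,l)}^{\max(j,l)}p(v_k,a_i).$$

Then $d_k(x_j)\le D_j^k\le d_k(x_j)+Mh$. We have $D_j^k=0$ if $a_j\ge v_k$, and otherwise

$$D_j^k=h\,p(v_k,a_j)+\min\{D^k_{j-1},D^k_{j+1}\}. \tag{5.2}$$

Hence $a_jF(-D^k)_j\ge v_k$ for all $j$. Monotonicity gives $Y^n\ge v_kt_n-D^k$, which proves the lower bound.

On each maximal run of indices with $a_j<v_k$, put

$$V^k=-\min\Big\{D^k,\ \big(\max_{\text{run}}D^k-Mh\big)^+\Big\},$$

and put $V^k=0$ elsewhere. On a run, $D^k$ is the minimum of an increasing and a decreasing sequence. Its increments are at most $Mh$, so the truncation flattens its peak. Each node therefore has at most one neighbor with a larger value of $V^k$. By (5.2),

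$$V^k\le Mh-D^k,\qquad|V^k_{j+1}-V^k_j|\le Mh,\qquad a_jF(V^k)_j\le\max\{v_k,a_j\}. \tag{5.3}$$

Let $\kappa=1/(M(1+M^2))$ and $\lambda=\kappa/h$. For $0<q\le M$ we have $f''(q)/f'(q)=1/(q(1+q^2))\ge\kappa$. Hence $r\mapsto f(\kappa^{-1}\log r)$ is convex on $(0,e^{\kappa M}]$. Define

$$S_j(t)=\frac1\lambda\log\sum_{k=1}^\mu\omega_k(t)e^{\lambda V_j^k},\qquad\omega_1=e^{\lambda v_1t},\quad\omega_k=e^{\lambda v_kt}-e^{\lambda v_{k-1}t}\ \ (k\ge2).$$

Since $V^1=0$, we have $S(0)=0$. Fix $j$ and $t\ge0$, and introduce the probability weights $\pi_k=\omega_k(t)e^{\lambda(V^k_j-S_j(t))}$. Then

$$e^{\lambda(S_{j\pm1}-S_j)}=\sum_k\pi_ke^{\lambda(V^k_{j\pm1}-V^k_j)}.$$

The convexity just noted and (5.3) give

$$a_jF(S(t))_j\le\sum_k\pi_k\max\{v_k,a_j\}. \tag{5.4}$$

In the sum defining $S_j$, the terms with $v_k\le a_j$ have $V_j^k=0$, so they telescope to $e^{\lambda a_jt}$. The other terms satisfy $\omega_k(t+\tau)\ge e^{\lambda v_k\tau}\omega_k(t)$. Therefore

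$$e^{\lambda(S_j(t+\tau)-S_j(t))}\ge\sum_k\pi_ke^{\lambda\tau\max\{v_k,a_j\}}.$$

By Jensen's inequality and (5.4), $S_j(t+\tau)\ge S_j(t)+\tau a_jF(S(t))_j$. Monotonicity now yields

$$Y^n_j\le S_j(t_n)\le\max_k\,(v_kt_n+V_j^k)+\lambda^{-1}\log\mu.$$

The upper bound follows from (5.3) and Lemma 2.1. $\square$

**5.2. The limit of the discrete control problems.** Define

$$\mathcal J_h(a)=\frac h2\sum_{j=1}^J\big(Y_j^N-y_T(x_j)\big)^2,\qquad\mathcal J_\infty=\min_{g\in\mathcal R}\frac12\|g-y_T\|^2_{L^2(I)}.$$

The minimum exists because $\mathcal R$ is compact.

**COROLLARY 5.2.** *Let $y_T$ have bounded pointwise variation on $I$, let the grid be as in section 5.1, and let $a_{L,h}$ minimize $\mathcal J_h$ over $K_L$. Then*

$$\mathcal J_\infty\le\mathcal J(a_{L,h})\le\min_{K_L}\mathcal J+Ch\log 2L\le\mathcal J_\infty+CL^{-2/3},$$

*where the constants depend only on $\alpha$, $\beta$, and $y_T$. As $L\to\infty$, every uniform accumulation point of $y_{a_{L,h}}(\cdot,1)$ is an $L^2$-nearest point to $y_T$ among the periodic Lipschitz functions satisfying (3.1) and (3.2).*

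*Proof.* The variation of $(y_a(\cdot,1)-y_T)^2$ is bounded independently of $a$. The error estimate for Riemann sums and Theorem 5.1 give $|\mathcal J_h-\mathcal J|\le Ch\log2L$ on $K_L$. This proves the middle inequality. The first follows from $\mathcal R_L\subset\mathcal R$, and the last from Theorem 4.2 and $h\le2/L$. The final assertion follows from these bounds and Theorem 3.1. $\square$

## 6. Conclusion

With fixed bounds on the speed, one evaluation of the state for the explicit speed $a_g$, together with (3.1), decides whether a shape can be approached by layered media. In the worst case, accuracy $\varepsilon$ in the maximum norm requires a number of equal layers of order $\varepsilon^{-3/2}$, and that number always suffices. The upwind scheme (5.1) remains accurate throughout this limit.

We have not shown that the rate for the optimal values in Corollary 5.2 is sharp. The proofs also rely on the flat initial graph and on the ordering of waves along a line, so the corresponding questions for surfaces remain open.
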